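\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\sym}{\mathsf{sym}}
\newcommand{\vc}{\mathsf{vec}}
\newcommand{\tmix}{t_{\mathsf{mix}}}
\newcommand{\Gmax}{\Gamma_{\mathsf{max}}}
\newcommand{\Wmax}{W_{\mathsf{max}}}
\newcommand{\Wmin}{W_{\mathsf{min}}}
\newcommand{\DGY}{\Delta_{\Gamma,Y}}
\newcommand{\DAW}{\Delta_{A,W}}
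\newcommand{\ka}{\kappa_A}
\allowdisplaybreaks

\begin{document}
\title{Mixtures of Linear Dynamical Systems:\\ Near-Optimal Clustering, and Learning Without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We are given $M$ unlabeled trajectories of length $T$, drawn from $K$ linear dynamical systems in $\R^d$ that are $\Delta$-separated in Frobenius norm. For balanced, well-conditioned and rapidly mixing systems, the algorithm of Chen and Poor recovers the labels when $T\gtrsim1+\sqrt{dK}/\Delta^2$ and $M\gtrsim K^4d^3/(T\Delta^4)$, up to logarithmic factors. We give a polynomial-time algorithm that needs only $T\gtrsim1+\sqrt K/\Delta^2$ and $M\gtrsim K^2d^2/(T\Delta^2)^2$. Once $M$ also exceeds a fixed power of $K$, it needs only $T\gtrsim1+1/\Delta^2$. A lower bound shows that this length is optimal, and that the number of trajectories is optimal up to a factor $K$. A second polynomial-time algorithm dispenses with mixing when the trajectories start at zero. It handles marginally stable systems, and even explosive ones if they are sufficiently separated. Both algorithms estimate every system to error $\tilde O(\sqrt{Kd/(MT)})$.
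\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that a data set consists of many short time series, that a few linear dynamical systems (LDSs) account for all of them, and that nobody recorded which system produced which series. Chen and Poor \cite{CP} formalized this situation as follows.
\begin{itemize}
\item \emph{Systems.} There are $K$ unknown pairs $(A^{(k)},W^{(k)})$, each made of a transition matrix and a noise covariance in $\R^{d\times d}$.
\item \emph{Trajectories.} We observe $M$ trajectories. The $m$-th has a hidden label $k_m\in[K]$ and obeys
\begin{equation}\label{eq:model}
x_{m,t+1}=A^{(k_m)}x_{m,t}+w_{m,t},\qquad w_{m,t}\sim\Ncal(0,W^{(k_m)}),\qquad 0\le t<T,
\end{equation}
with independent noise vectors. The length $T$ may be far below $d$.
\item \emph{Task.} Partition the trajectories according to their labels (\emph{exact clustering}), and estimate the systems.
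\end{itemize}
Once the partition is known, least squares estimates the systems at the parametric rate. The question is therefore how short and how few the trajectories may be if clustering is to succeed.

The main theorems of \cite{CP} are, to our knowledge, still the best end-to-end guarantees for this model. They leave room for improvement in three places. Their clustering step asks for trajectories up to $\sqrt{dK}$ times longer than is needed to classify with known models. Their subspace step uses a number of samples cubic in $d$ at a fixed separation. Finally, both steps need the systems to mix, and the non-mixing case is posed as an open problem in \cite[Section 6]{CP}.

\subsection{Main contributions}

We address all three points. Table~\ref{tab} compares the guarantees for mixing systems.
\begin{enumerate}
\item \emph{Shorter and fewer trajectories} (Theorem~\ref{thm:mix}). Under the model assumptions of \cite{CP}, we remove the factor $\sqrt d$ from the length and divide the number of trajectories needed for clustering by $K^2dT$. Given $\mathsf{poly}(K)$ trajectories we remove the factor $\sqrt K$ too. The running time is polynomial in all parameters, including $K$.
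\item \emph{No mixing} (Theorem~\ref{thm:nomix}). For trajectories that start at zero, we give an algorithm whose requirements involve no mixing time and depend only logarithmically on the size of the states.
\item \emph{A lower bound} (Theorem~\ref{thm:lower}). Up to logarithms, the length in Theorem~\ref{thm:mix} cannot be reduced. For fixed $K$, the entire trade-off between $T$, $M$, $d$ and $\Delta$ is optimal.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Length $T$ & Number of trajectories $M$\\
\midrule
Chen and Poor \cite[Theorems 1, 2]{CP} & $1+\sqrt{dK}/\Delta^2$ & $K^4d^3/(T\Delta^4)$\\
Theorem~\ref{thm:mix} & $1+\sqrt K/\Delta^2$ & $K^2d^2/(T^2\Delta^4)$\\
Theorem~\ref{thm:mix} & $1+1/\Delta^2$ & $K^2d^2/(T^2\Delta^4)+K^{10}$\\
Necessary (Theorem~\ref{thm:lower}) & $1+1/\Delta^2$ & $Kd^2/(T^2\Delta^4)$\\
\bottomrule
\end{tabular}
\caption{Conditions for exact clustering, up to logarithms, for balanced mixtures whose mixing times, covariances and condition numbers are of constant order.}\label{tab}
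\end{table}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\F$ for the Frobenius norm, and $\sym(X)=(X+X^\top)/2$. The \emph{top $r$ eigenvectors} of a symmetric operator are orthonormal eigenvectors for its $r$ algebraically largest eigenvalues, or a full eigenbasis if the dimension is below $r$. The letters $c,C$ denote positive universal constants that may change between occurrences. Running time counts arithmetic operations and eigendecompositions.

\section{Algorithms}

We use two algorithms. \textbf{Algorithm 1}, for mixing systems, computes the views of Section~\ref{sec:views} and then runs Sections~\ref{sec:subspace}, \ref{sec:cluster} and \ref{sec:ls} in turn. \textbf{Algorithm 2}, for systems that need not mix, runs Sections~\ref{sec:split} and \ref{sec:ls}. Their tuning parameters $J,\gamma,L,\tau$ are specified in Section~\ref{sec:main}.

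\subsection{Preliminary facts}\label{sec:views}

\paragraph{Autocovariances.} Started at zero, system $k$ has state covariance
\[
\Gamma^{(k)}_t=\sum_{i=0}^{t-1}(A^{(k)})^iW^{(k)}\big((A^{(k)})^i\big)^\top
\]
at time $t$. If the system is stable, put $\Gamma^{(k)}=\Gamma^{(k)}_\infty$, $Y^{(k)}=A^{(k)}\Gamma^{(k)}$ and $\theta_k=\vc[\Gamma^{(k)},Y^{(k)}]$. Distinct systems have distinct vectors $\theta_k$ \cite[Fact 1]{CP}.

\paragraph{Views.} Let $s=\lceil\log K\rceil+1$, $G=3+s(s+1)+Js$ and $b=\lfloor T/(2G)\rfloor$. The $g$-th \emph{view} of trajectory $m$ is
\[
y_{m,g}=\frac1b\sum_{t=(2g-1)b}^{2gb-1}\vc\big[x_{m,t}x_{m,t}^\top,\ x_{m,t+1}x_{m,t}^\top\big]\in\R^{2d^2},\qquad g\in[G].
\]
Each view is preceded by $b$ unused steps. Under mixing, the views therefore behave like independent unbiased estimates of $\theta_{k_m}$.

\subsection{Subspace estimation}\label{sec:subspace}

\paragraph{Procedure.} Let $P$ be the orthogonal projector onto $\Scal=\mathsf{span}\{y_{m,1}:m\in[M]\}$. Output the matrix $U$ whose columns are the top $K$ eigenvectors of
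\[
\widehat H=\frac1M\sum_{m=1}^M\sym\big(Py_{m,2}\,(Py_{m,3})^\top\big),
\]
regarded as an operator on $\Scal$.

\paragraph{Rationale.} As in \cite{KSSKO,CP}, multiplying independent views gives a matrix whose expectation has rank at most $K$. Chen and Poor do this separately for each row of the autocovariances and keep $2dK$ dimensions. We treat all rows together and keep $K$. The preliminary projection $P$ limits the noise to $M$ dimensions. This allows clustering even when the data are too few to estimate $\theta_k$ to within the separation.

\subsection{Clustering}\label{sec:cluster}

\paragraph{Idea.} For a pair $m\ne m'$, the vectors $u_g=U^\top(y_{m,g}-y_{m',g})$ have mean zero exactly when the labels agree. Their noise has norm about $\sqrt K$ times its size in a single direction. A tensor product of $s$ independent copies raises the directional signal-to-noise ratio to the power $s$, which overcomes any fixed power of $K$. Following Liu and Li \cite{LL}, we keep the product small by projecting after each factor.

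\paragraph{Procedure.} Put $B=40sK^{3/2}$, and let $[v]=v$ if $\|v\|\le B$ and $[v]=0$ otherwise. For each scale $R\in\{\gamma e^{i/s}:i\in[s^2]\}$, we define $F_0=1$ and
\begin{equation}\label{eq:F}
v_j(u_1,\dots,u_j)=F_{j-1}(u_1,\dots,u_{j-1})\otimes(u_j/R),\qquad F_j=\Pi_jv_j,\qquad j\in[s].
\end{equation}
The matrices $\Pi_j$ depend on $R$ and are learned in the first step below. All scales share the same views.
\begin{enumerate}
\item For $j=1,\dots,s$, take $2j$ unused view indices. For every ordered pair $m\neq m'$, evaluate $v_j$ on the first $j$ and on the last $j$ of the corresponding vectors $u_g$, obtaining $v_{mm'}$ and $v'_{mm'}$. The rows of $\Pi_j$ are the top $K^2$ eigenvectors of
\[
\widehat H_j=\frac1{M(M-1)}\sum_{m\ne m'}\sym\big([v_{mm'}]\,[v'_{mm'}]^\top\big).
\]
\item Split the remaining view indices into $J$ groups of size $s$. For a pair $m\ne m'$ and a group, with vectors relabeled $u_1,\dots,u_s$, the \emph{inner-product test} fires if $\langle u_1,u_2\rangle>\sqrt K\gamma^2/2$. The \emph{test at scale $R$} fires if $\|F_s(u_1,\dots,u_s)\|>1/8$.
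\item Place $m$ and $m'$ in the same cluster unless some test fires in more than half of the groups.
\end{enumerate}
The truncation $[\cdot]$ lets each scale be treated on its own. A pair of systems much farther apart than $R$ contributes a bounded rank-one term to $\E\widehat H_j$, so it cannot hide the pairs at distance about $R$.

\subsection{Clustering without mixing}\label{sec:split}

\paragraph{Key observation.} Without mixing, a trajectory offers no independent views. We instead treat its first $L$ states as one Gaussian vector $z_m=(x_{m,1},\dots,x_{m,L})\in\R^{Ld}$, with covariance $\Sigma_{k_m}$. Whitening by the pooled covariance bounds every $\Sigma_k$, however large the states are. Whitening may erase the difference between two particular systems. We show, however, that \emph{some} pair remains well separated, which is enough to split the mixture and recurse.

\paragraph{Procedure.} Draw $12K$ disjoint folds of $n=\lfloor M/(12K)\rfloor$ trajectories uniformly at random. We grow three binary trees, and assign four folds to each tree and each depth $0,\dots,K-1$. A node uses those members of its four folds that are routed to it.
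\begin{enumerate}
\item Let $\widehat\Sigma$ be the average of $z_mz_m^\top$ over the first fold. Define $y_m=\vc(\widehat\Sigma^{-1/2}z_mz_m^\top\widehat\Sigma^{-1/2})$.
\item Let $P$ project onto the span $\Scal$ of the vectors $y_m$ in the second fold.
\item Let $a\in\Scal$ be a top unit eigenvector of the centered sample covariance of $Py_m$ over the third fold.
\item Sort the scores $\langle a,y_m\rangle$ of the fourth fold. If no two consecutive scores differ by more than $4\tau$, the node is a leaf. Otherwise, cut at the midpoint of the largest gap, and route trajectories to two children by comparing their scores with the cut.
\end{enumerate}
For any two trajectories, at least one tree has neither of them in its folds. Place them in the same cluster if they reach the same leaf of the first such tree.

\subsection{Model estimation}\label{sec:ls}

This step is the same as in \cite{CP}. For each cluster, $\widehat A^{(k)}$ minimizes $\sum_{m,t}\|x_{m,t+1}-Ax_{m,t}\|^2$, where the sum runs over all transitions in the cluster. The matrix $\widehat W^{(k)}$ is the average outer product of the residuals.

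\section{Main results}\label{sec:main}

\subsection{Model assumptions}

Let $2\le K\le d$, $T\ge2$ and $0<\delta<1/2$. The labels are deterministic, and each is carried by at least $pM$ trajectories, where $1/M\le p\le1/K$. We consider the two initial conditions of \cite{CP}:
\[
\text{Case 0: } x_{m,0}=0\text{ for all }m;\qquad\quad
\text{Case 1: } x_{1,0}=0\text{ and }x_{m+1,0}=x_{m,T}.
\]
The first assumption below is always in force. The other two are alternatives.

\begin{assumption}\label{as:basic}
For all $k$, we have $\|A^{(k)}\|\le\ka$ with $\ka\ge1$, and $0\prec\Wmin I\preceq W^{(k)}\preceq\Wmax I$. The condition number of $W^{(k)}$ is at most $\kappa_w$.
\end{assumption}

\begin{assumption}[Mixing]\label{as:mix}
There is $\rho\in[0,1)$ such that $\|(A^{(k)})^t\|\le\ka\rho^t$ and $\|\Gamma^{(k)}\|\le\Gmax$ for all $k$ and $t\geq1$. For $k\neq\ell$,
\[
\|\Gamma^{(k)}-\Gamma^{(\ell)}\|_\F^2+\|Y^{(k)}-Y^{(\ell)}\|_\F^2\ge\DGY^2 .
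\]
\end{assumption}

\begin{assumption}[Finite horizon]\label{as:fin}
For a given integer $2\le L\le T$, we have $\|\Gamma_L^{(k)}\|\le\Gmax$ for all $k$. For $k\ne\ell$,
\[
\|A^{(k)}-A^{(\ell)}\|_\F^2+\|W^{(k)}-W^{(\ell)}\|_\F^2/\Wmax^2\ge\DAW^2 .
\]
\end{assumption}

All three follow from \cite[Assumption 1]{CP}. Assumption~\ref{as:fin} imposes no stability, since $\Gamma_L^{(k)}$ is finite for every system. We abbreviate
\[
\tmix=\frac1{1-\rho},\qquad
\beta=\frac{\DAW^2}{\ka^6}\Big(\frac{\Wmin}{\Wmax}\Big)^2,\qquad
\iota=\log\Big(\frac{\Gmax}{\Wmin}\cdot\frac{d\ka MT}{\delta}\Big).
\]
The tuning parameters are
\[
J=\lceil C\iota\rceil,\qquad \tau=\frac{C\iota}{p},\qquad \gamma^2=10^4\iota\sigma^2,\quad\text{where}\quad\sigma^2=\frac{16\,\iota\,\tmix\Gmax^2}{b}.
\]
Thus Algorithm 1 is tuned with a bound on the noise level, whereas the algorithm of \cite{CP} is tuned with the separation.

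\subsection{Theoretical guarantees}

\begin{thm}[Mixing systems]\label{thm:mix}
There are universal constants $C_1,C_2,C_3$ with the following property. Let Assumptions~\ref{as:basic} and \ref{as:mix} hold, in Case 0 or Case 1. Put $\omega=1$ if $M\ge C_1\iota^9K^6/p^4$, and $\omega=\sqrt K$ otherwise. Suppose that
\begin{equation}\label{eq:main}
T\ \ge\ C_2\,\iota^6\,\tmix\bigg[1+\frac{\Gmax^2}{\DGY^2}\Big(\omega+\frac{d}{p\sqrt M}\Big)\bigg].
\end{equation}
Then Algorithm 1 runs in time $\mathsf{poly}(d,M,T)$ and achieves exact clustering with probability at least $1-\delta$. If also $pMT\ge C_3d\kappa_w^2\iota$, then with the same probability, after a permutation of the output, for all $k$,
\begin{equation}\label{eq:err}
\|\widehat A^{(k)}-A^{(k)}\|\le C\sqrt{\frac{\kappa_w\,d\iota}{pMT}},\qquad
\frac{\|\widehat W^{(k)}-W^{(k)}\|}{\|W^{(k)}\|}\le C\sqrt{\frac{d\iota}{pMT}}.
\end{equation}
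\end{thm}

\begin{thm}[Systems that need not mix]\label{thm:nomix}
There is a universal constant $C_4$ with the following property. Let Assumptions~\ref{as:basic} and \ref{as:fin} hold, in Case 0. Suppose that
\begin{equation}\label{eq:nomix}
L\ge C_4\frac{\iota^4K^2}{p^3\beta},\qquad
M\ge C_4\frac Kp\Big(Ld+\iota+\frac{\iota^7K^2d^2}{p^5\beta^2}\Big).
\end{equation}
Then Algorithm 2 runs in time $\mathsf{poly}(d,M,T)$. With probability at least $1-\delta$, it achieves exact clustering and satisfies \eqref{eq:err} with $d\iota$ replaced by $d+\log(1/\delta)$.
\end{thm}

\begin{thm}[Lower bound]\label{thm:lower}
There are universal constants $c_0,d_0>0$ with the following property. Let $d\ge d_0$, $M\ge2K$ and $0<\Delta\le\sqrt d/10$, and suppose that
\begin{equation}\label{eq:lower}
T\le\frac{c_0}{\Delta^2}\Big(1+d\sqrt{K/M}\Big).
\end{equation}
In each of Cases 0 and 1, every algorithm fails to cluster exactly with probability at least $1/3$ on some instance satisfying Assumptions~\ref{as:basic}--\ref{as:fin} with
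\[
W^{(k)}=I,\quad\ka=1,\quad\rho=\tfrac12,\quad\Gmax=2,\quad p=\tfrac1{2K},\quad\DGY=\DAW=\Delta.
\]
\end{thm}

The following specialization is obtained by substitution.

\begin{cor}
Suppose that $\ka,\Wmin,\Wmax$ are of constant order and $p\asymp1/K$, and let $\gtrsim$ hide powers of $\log(dMT/\delta)$. Exact clustering is achieved in polynomial time in each of the following situations.
\begin{enumerate}
\item[(i)] $\tmix=O(1)$, and the second or third row of Table~\ref{tab} holds with $\Delta=\DGY$.
\item[(ii)] Case 0 holds, $\|(A^{(k)})^t\|\le\ka t^{j}$ for a fixed $j\geq 0$ and all $k$ and $t\ge1$, and
\[
T\gtrsim1+K^5/\DAW^2,\qquad M\gtrsim K^2d+K^9d^2/\DAW^4.
\]
\item[(iii)] Case 0 holds, $\DAW^2\gtrsim K^5$, and $M$ is as in (ii). Any $T\ge2$ is allowed, and the systems may be explosive.
\end{enumerate}
In each situation, the errors in \eqref{eq:err} are at most $\epsilon\le1$ if in addition $MT\gtrsim Kd/\epsilon^2$.
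\end{cor}

For (ii), take $\Gmax=\Wmax\ka^2T^{2j+1}$ and the least $L\ge2$ allowed by \eqref{eq:nomix}. For (iii), take $L=2$ and $\Gmax=2\ka^2\Wmax$. We comment on three consequences.

\begin{itemize}
\item \emph{Comparison with \cite{CP}.} At a common length $T$, their Theorems 1 and 2 require
\[
T\gtrsim\tmix\Big(1+\frac{\Gmax^2\ka^2\sqrt{dK}}{\DGY^2}\Big),\qquad
MT\gtrsim\tmix\frac{\Gmax^4}{\DGY^4}\frac{d^3K^2}{p^2}.
\]
Multiplying the second condition by $T\gtrsim\tmix$ shows that these imply \eqref{eq:main} up to logarithms, for all values of the parameters. The final error \eqref{eq:err} has the same form as theirs. Remark~\ref{rem:lengths} treats unequal lengths.
\item \emph{Optimality.} For fixed $K$ and constant-order model parameters, Theorems~\ref{thm:mix} and \ref{thm:lower} place the threshold for exact clustering at $T\asymp1+\Delta^{-2}(1+d/\sqrt M)$, up to logarithms.
\item \emph{Mixing.} Part (ii) covers random walks and orthogonal dynamics, which have no stationary distribution. It also covers contractions whose mixing time is much longer than $T$.
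\end{itemize}

\section{Related works}

\paragraph{Mixtures of dynamical systems.} The closest work is \cite{CP}. Bakshi, Liu, Moitra and Yau \cite{BLMY} learn mixtures of partially observed systems by tensor decomposition, without strict stability or large separation. They use observed random inputs and need the Markov parameters of the components to be linearly independent. In model \eqref{eq:model} there are no inputs, so these parameters vanish and their theorem does not apply. Rui and Dahleh \cite{RD} also work with input--output data. Ali, Maity and Arafa \cite{AMA} cluster systems that each supply many trajectories. For finite-state chains, Kausik, Tan and Tewari \cite{KTT} adapt the approach of \cite{CP}, and Lee, Jedra, Prouti\`ere and Yun \cite{LJPY} obtain near-optimal clustering errors.

\paragraph{Batched regression and mean-separated mixtures.} The two-view spectral estimator and the inner-product test go back to Kong et al.\ \cite{KSSKO}, where batches of size about $\sqrt K$ are needed. The sum-of-squares method of \cite{KSKO} reaches logarithmic batches at quasi-polynomial cost. The nested projections in \eqref{eq:F} are due to Liu and Li \cite{LL}. Their theorems cover spherical Gaussians, and translates of one Poincar\'e distribution that can be sampled, provided that the largest and smallest separations are polynomially related. Our noise law is unknown and depends on the label, and our separations can be very unequal. Independent views and truncation deal with these two differences. For spherical Gaussian mixtures, thresholds of the same form as \eqref{eq:main} and \eqref{eq:lower} are known \cite{Nda,EGV}; see \cite{CV} for recent progress. Our lower bound borrows from \cite{Nda} the idea of revealing all labels but one.

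\paragraph{Covariance-separated mixtures.} Partial clustering of Gaussians separated in relative Frobenius norm appears in \cite{BDJ}. Diakonikolas, Kane, Lee, Pensia and Pittas \cite{DKLPP} achieve it spectrally, by whitening, squaring and splitting recursively, and Algorithm 2 follows that outline. For general Gaussians such a recursion can stop before the components are separated. Our Theorem~\ref{thm:sep} shows that for sufficiently long LDS trajectories it does not. The analysis of least squares from many trajectories without stability is in the spirit of \cite{TFS}.

\section{Analysis}\label{sec:analysis}

We state a guarantee for each step and then deduce the upper bounds. The proofs of these guarantees, and of Theorem~\ref{thm:lower}, are in Appendix~\ref{app:proofs}.

An event holds \emph{with high probability} (w.h.p.) if its failure probability can be made at most $e^{-C_0\iota}$, for any prescribed constant $C_0$, by adjusting the other constants. All our union bounds involve $e^{O(\iota)}$ such events, and $e^{-\iota}\le\delta$.

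A random vector is \emph{$\sigma$-quadratic} if its coordinates are polynomials of degree at most two in a Gaussian vector, and its covariance is at most $\sigma^2I$. We call the views \emph{ideal} if they are all independent, the law of $y_{m,g}$ depends only on $k_m$, and this law is $\sigma$-quadratic with mean $\theta_{k_m}$.

\paragraph{Views.}

\begin{thm}\label{thm:views}
Let Assumptions~\ref{as:basic} and \ref{as:mix} hold, in Case 0 or Case 1, and let $b\ge C\iota\tmix$. Then the views can be coupled with ideal views so that the two families coincide w.h.p.
\end{thm}

\paragraph{Subspace estimation.} The next bound involves neither an eigenvalue gap nor the norms of the $\theta_k$.

\begin{thm}\label{thm:subspace}
Let the views be ideal, and put $D=2d^2$ and $\Delta=\DGY$. Suppose that $\Delta^2\ge\lambda\sigma^2\sqrt{D/M}/p$ for some $\lambda\ge C\iota^3$. Then w.h.p., for all $k\ne\ell$,
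\[
\|U^\top(\theta_k-\theta_\ell)\|^2\ \ge\ c\min\Big\{\Delta^2,\frac{pM\Delta^4}{\iota^2\sigma^2D}\Big\}\ \ge\ c\min\Big\{\Delta^2,\frac{\lambda\sigma^2}p\Big\}.
\]
\end{thm}

\paragraph{Clustering.}

\begin{thm}\label{thm:cluster}
Let the views be ideal, and let $\omega$ be as in Theorem~\ref{thm:mix}. Let $U$ be a fixed matrix with at most $K$ orthonormal columns, such that $\|U^\top(\theta_k-\theta_\ell)\|^2\ge\omega\gamma^2$ for all $k\ne\ell$. Then the procedure of Section~\ref{sec:cluster} clusters exactly w.h.p.
\end{thm}

\paragraph{Clustering without mixing.} The first result is deterministic. It says that separation accumulates along a trajectory even after whitening.

\begin{thm}\label{thm:sep}
Let Assumptions~\ref{as:basic} and \ref{as:fin} hold, in Case 0. Let $\Kcal\subseteq[K]$ have at least two elements, and let $\bar\Sigma$ be a convex combination of $\{\Sigma_k:k\in\Kcal\}$. Then
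\[
\max_{k,\ell\in\Kcal}\big\|\bar\Sigma^{-1/2}(\Sigma_k-\Sigma_\ell)\bar\Sigma^{-1/2}\big\|_\F^2\ge\frac{cL\beta}{\iota}.
\]
\end{thm}

\begin{thm}\label{thm:split}
Under the hypotheses of Theorem~\ref{thm:nomix}, the procedure of Section~\ref{sec:split} clusters exactly w.h.p.
\end{thm}

\paragraph{Least squares.} Part (a) below is quoted from \cite[Theorem 5]{CP}.

\begin{thm}\label{thm:ls}
Apply Section~\ref{sec:ls} to the true clusters.
\begin{enumerate}
\item[(a)] Let Assumptions~\ref{as:basic} and \ref{as:mix} hold, in Case 0 or Case 1. If $T\ge4+\tmix\log(2\ka)$ and $pMT\ge Cd\kappa_w^2\iota$, then \eqref{eq:err} holds with probability at least $1-\delta/2$.
\item[(b)] Let Assumptions~\ref{as:basic} and \ref{as:fin} hold, in Case 0. If $pM\ge C(d+\iota)$, then \eqref{eq:err} holds with probability at least $1-\delta/2$, with $d\iota$ replaced by $d+\log(1/\delta)$.
\end{enumerate}
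\end{thm}

\paragraph{Proof of Theorems~\ref{thm:mix} and \ref{thm:nomix}.}
Since $\iota\ge\log(8K)$, we have $s\le\iota$ and $G\le C\iota^2$. Condition \eqref{eq:main} thus gives $b\ge C\iota\tmix$, and by Theorem~\ref{thm:views} we may work with ideal views. Moreover $\sigma^2\le C\iota^3\tmix\Gmax^2/T$, so \eqref{eq:main} implies
\[
\DGY^2\ge\lambda\sigma^2\big(\omega+\sqrt{2d^2/M}/p\big),\qquad\lambda=cC_2\iota^3 .
\]
As $1/p\ge K\ge\omega$, Theorem~\ref{thm:subspace} yields $\|U^\top(\theta_k-\theta_\ell)\|^2\ge c\lambda\sigma^2\omega\ge\omega\gamma^2$ when $C_2$ is large. The matrix $U$ depends only on the first three views of each trajectory. Conditioning on these, Theorem~\ref{thm:cluster} gives exact clustering. On that event, the final estimates equal those computed from the true clusters. A union bound with Theorem~\ref{thm:ls}(a) proves Theorem~\ref{thm:mix}. In the same way, Theorems~\ref{thm:split} and \ref{thm:ls}(b) prove Theorem~\ref{thm:nomix}.

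The algorithms handle polynomially many vectors, each of dimension at most $\max\{2d^2,K^3,L^2d^2\}$. This gives the running times. \qed

\begin{rem}[Unequal lengths]\label{rem:lengths}
Chen and Poor allow separate data sets, with different lengths, for subspace estimation, clustering and classification. Our improvement carries over. Up to logarithms, their conditions on the first set imply the hypothesis of Theorem~\ref{thm:subspace}. Because $\DGY^2\le5d\Gmax^2$, they also imply $pM\DGY^2\ge\iota^2\sigma^2D$, so $U$ preserves a constant fraction of the separation. Theorem~\ref{thm:cluster} then clusters the second set at length $\tilde O(\tmix(1+\omega\Gmax^2/\DGY^2))$. Their classification stage can be appended unchanged.
\end{rem}

\section{Discussion}

For a fixed number of well-conditioned, rapidly mixing systems, our results determine the cost of exact clustering up to logarithms. They also show that mixing is not needed for learning in polynomial time. Several questions remain open.

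First, the upper and lower bounds on $M$ differ by a factor $K$. The same gap occurs for spherical Gaussian mixtures, where there is evidence that it is computational \cite{EGV}. We prove no such statement here. We have not optimized the term $K^{10}$ or the powers of $\iota$.

Second, Theorem~\ref{thm:nomix} is restricted to Case 0, has larger powers of $K$, and does not trade longer trajectories for fewer of them. For explosive systems $\iota$ grows linearly in $L$, so the theorem needs a large separation. This reflects a real limit of Theorem~\ref{thm:sep}. For the scalar systems $(A,W)=(2,4)$ and $(1/2,1)$, the matrices $\Sigma_k^{-1}$ differ only in their last diagonal entry. Hence $\Sigma_1-\Sigma_2$ has rank one, and with equal weights the whitened distance is at most $2$ for every $L$.

\appendix

\section{Proofs for Section~\ref{sec:analysis} and the lower bound}\label{app:proofs}

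\subsection{Preliminaries}

For $z\sim\Ncal(0,\Sigma)$ and any square matrix $V$,
\begin{equation}\label{eq:var}
\var(z^\top Vz)\le2\|\Sigma^{1/2}V\Sigma^{1/2}\|_\F^2 .
\end{equation}
We also use Gaussian covariance concentration \cite[Theorem 4.6.1]{Ver}. Let $\widehat\Sigma$ be the average outer product of $n\ge r+q$ independent samples from $\Ncal(0,\Sigma)$ in $\R^r$. With probability at least $1-2e^{-q}$,
\begin{equation}\label{eq:wishart}
\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|\le C\sqrt{(r+q)/n}.
\end{equation}
In the following lemmas, $\sigma>0$ is arbitrary.

\begin{lem}\label{lem:tail}
If $\xi$ is centered and $\sigma$-quadratic, $Q$ is a fixed matrix and $q\ge2$, then
\[
(\E\|Q\xi\|^q)^{1/q}\le q\sigma\|Q\|_\F,\qquad\Pr\big(\|Q\xi\|>eq\sigma\|Q\|_\F\big)\le e^{-q}.
\]
\end{lem}
\begin{proof}
A Gaussian polynomial $f$ of degree at most two satisfies $\|f\|_{L^q}\le(q-1)\|f\|_{L^2}$ \cite[Theorem 5.10]{Jan}. Apply this to each coordinate of $Q\xi$, and add the squares using the triangle inequality in $L^{q/2}$. Markov's inequality gives the tail bound.
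\end{proof}

\begin{lem}\label{lem:noise}
Let $\xi_1,\dots,\xi_n$, with $n\le M$, be independent, centered and $\sigma$-quadratic. Suppose that they lie in a fixed subspace of dimension at most $r$, where $1\le r\le2n$. Then w.h.p.
\[
\Big\|\frac1n\sum_{i=1}^n\big(\xi_i\xi_i^\top-\E\xi_i\xi_i^\top\big)\Big\|\le C\iota^3\sigma^2\sqrt{r/n}.
\]
\end{lem}
\begin{proof}
Let $q=C\iota$, $h=eq\sigma\sqrt r$ and $X_i=\xi_i\xi_i^\top\mathbf 1\{\|\xi_i\|\le h\}$. By Lemma~\ref{lem:tail}, w.h.p.\ $X_i=\xi_i\xi_i^\top$ for all $i$. Cauchy--Schwarz and the fourth-moment bound in that lemma give
\[
\|\E X_i-\E\xi_i\xi_i^\top\|\le16\sigma^2e^{-q/2}\le\sigma^2/\sqrt n.
\]
Also $\|X_i-\E X_i\|\le h^2$ and $\E X_i^2\preceq h^2\sigma^2I$. The matrix Bernstein inequality \cite[Theorem 1.4]{Tro} bounds $\|n^{-1}\sum_i(X_i-\E X_i)\|$ by $C(h\sigma\sqrt{\iota/n}+h^2\iota/n)$ w.h.p. The claim follows since $r\le2n$.
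\end{proof}

Zero vectors are allowed in Lemma~\ref{lem:noise}, so it also applies to sums with fewer than $n$ terms.

\begin{lem}\label{lem:span}
Consider independent $\sigma$-quadratic vectors in $\R^D$, of which at least $n_0>0$ have mean $\theta$ and at least $n_0$ have mean $\theta'$. Let $P$ project onto the span of all the vectors, and let $\mu=\theta-\theta'$. If $\|\mu\|\ge C\iota\sigma/\sqrt{n_0}$, then w.h.p.
\[
\|P\mu\|^2\ge c\min\Big\{\|\mu\|^2,\frac{n_0\|\mu\|^4}{\iota^2\sigma^2D}\Big\}.
\]
\end{lem}
\begin{proof}
The difference of the two group averages lies in the span. It equals $\mu+\xi$, where $\xi$ is centered and $\sigma\sqrt{2/n_0}$-quadratic. By Lemma~\ref{lem:tail}, w.h.p.\ $|\langle\mu,\xi\rangle|\le\|\mu\|^2/2$ and $\|\xi\|\le C\iota\sigma\sqrt{D/n_0}$. Now use $\|P\mu\|\ge\langle\mu,\mu+\xi\rangle/\|\mu+\xi\|$.
\end{proof}

The last lemma is an elementary variant of \cite[Lemma 3]{CP}.

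\begin{lem}\label{lem:gapfree}
Let $H=\sum_{i=1}^r\alpha_ih_ih_i^\top$ with $\alpha_i\ge0$, and let $\widehat H$ be symmetric with $\|\widehat H-H\|\le\varepsilon$. If $\alpha_i>0$, the distance from $h_i$ to the span of the top $r$ eigenvectors of $\widehat H$ is at most $\sqrt{2\varepsilon/\alpha_i}$.
\end{lem}
\begin{proof}
We may assume that the dimension exceeds $r$. By Weyl's inequality, the $(r+1)$-th eigenvalue of $\widehat H$ is at most $\varepsilon$. Any unit vector $a$ orthogonal to the span therefore has $\alpha_i\langle a,h_i\rangle^2\le a^\top Ha\le2\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:views}}

\paragraph{Step 1: coupling.} View $(m,g)$ is a function of the block $\{x_{m,t}:(2g-1)b\le t\le2gb\}$. We compare these blocks with independent stationary blocks of the same systems. Let $\eta=\ka^2\rho^{2b}\Gmax/\Wmin$. Since $\rho\le e^{-1/\tmix}$, the hypothesis on $b$ makes $\eta\le e^{-C'\iota}\le1/4$, with $C'$ as large as we wish.

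For $t\ge b$ we have $\|\cov(x_{m,t})\|\le\frac14\|\cov(x_{m,0})\|+\Gmax$. By induction on $m$, in both cases, $\|\cov(x_{m,t})\|\le2\Gmax$ whenever $t=0$ or $t\ge b$. All states have mean zero.

Order the blocks by $m$ and then by $g$. Fix one and drop its label from the notation. Given $x=x_{m,(2g-2)b}$ and all earlier states, the first state of the block has law $\Ncal(A^bx,\Gamma_b)$. The later transitions are the same as in a stationary block. The conditional Kullback--Leibler divergence of the block from a stationary one is therefore
\[
\frac12\|\Gamma^{-1/2}A^bx\|^2+\frac12\sum_{i=1}^d(\lambda_i-1-\log\lambda_i),
\]
where $\lambda_i$ are the eigenvalues of $\Gamma^{-1}\Gamma_b$. We have $\Gamma\succeq\Wmin I$ and $\Gamma-\Gamma_b=A^b\Gamma(A^b)^\top$, so $\lambda_i\in[1-\eta,1]$. The expected divergence is thus at most $d\eta+d\eta^2/2\le2d\eta$.

By convexity, the same bound holds when we condition only on the earlier blocks. The chain rule and Pinsker's inequality bound the total variation distance between the two families of blocks by $\sqrt{MGd\eta}$. This gives the coupling.

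\paragraph{Step 2: variance.} Let $z=(x_0,\dots,x_b)$ be a stationary block with covariance $\Sigma$. Its view is quadratic in $z$ and has mean $\theta_k$. The blocks of $\Sigma$ at lag $j$ have norm $\|A^j\Gamma\|\le\Gmax\min\{1,\ka\rho^j\}$, where the first bound is Cauchy--Schwarz. Summing over lags,
\[
\|\Sigma\|\le2\Gmax\tmix(2+\log\ka)\le4\iota\tmix\Gmax .
\]
For $V\in\R^{d\times d}$ and $i\in\{0,1\}$, write $\sum_{t<b}x_{t+i}^\top Vx_t=z^\top\mathcal Vz$, where the nonzero blocks of $\mathcal Vz$ are $Vx_0,\dots,Vx_{b-1}$. By \eqref{eq:var},
\[
\var(z^\top\mathcal Vz)\le2\|\Sigma\|\,\|\mathcal V\Sigma^{1/2}\|_\F^2=2\|\Sigma\|\,\E\|\mathcal Vz\|^2\le2\|\Sigma\|\,b\,\Gmax\|V\|_\F^2 .
\]
A unit linear functional of the view is $1/b$ times a sum of two such forms, with $\|V_0\|_\F^2+\|V_1\|_\F^2=1$. Its variance is at most $4\|\Sigma\|\Gmax/b\le\sigma^2$. \qed

\subsection{Proof of Theorem~\ref{thm:subspace}}

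\paragraph{Step 1: the first projection.} Put $r=\min\{D,M\}$, so that $\dim\Scal\le r$ and $K\le r$. Let $\Delta_1^2=\min\{\Delta^2,pM\Delta^4/(\iota^2\sigma^2D)\}$. The hypothesis gives
\[
\frac{pM\Delta^4}{\iota^2\sigma^2D}\ge\frac{\lambda^2\sigma^2}{\iota^2p}\ge\frac{\lambda\sigma^2}p .
\]
This proves the second inequality of the theorem, and also
\begin{equation}\label{eq:D1}
\Delta_1^2\ge\lambda\sigma^2\sqrt{r/M}/p .
\end{equation}
Since $\Delta^2\ge\lambda\sigma^2/(pM)$, Lemma~\ref{lem:span} applies with $n_0=pM$. W.h.p.\ it gives $\|P(\theta_k-\theta_\ell)\|^2\ge c\Delta_1^2$ for all $k\ne\ell$. We condition on such a $P$.

\paragraph{Step 2: absorbing the cross terms.} Write $Py_{m,2}=P\theta_{k_m}+\xi_m$ and $Py_{m,3}=P\theta_{k_m}+\xi_m'$. Let $p_k\ge p$ be the fraction of trajectories with label $k$, and let $\bar\xi_k$ be the average of $(\xi_m+\xi'_m)/2$ over them. Expanding gives
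\begin{equation}\label{eq:decomp}
\widehat H=\sum_kp_k(P\theta_k+\bar\xi_k)(P\theta_k+\bar\xi_k)^\top-\sum_kp_k\bar\xi_k\bar\xi_k^\top+\frac1M\sum_m\sym(\xi_m\xi_m'^\top).
\end{equation}
All products of signal and noise now belong to the first sum, which still has rank at most $K$.

W.h.p.\ each of the other two sums has norm at most $\varepsilon=C\iota^3\sigma^2\sqrt{r/M}$. For the last one, apply Lemma~\ref{lem:noise} to the stacked vectors $(\xi_m,\xi_m')$ and read off the off-diagonal block, whose mean is zero. For the middle one, apply it with $n=M$ to the $K$ independent $\sigma$-quadratic vectors $\sqrt{p_kM}\,\bar\xi_k$. The mean of that sum has norm at most $K\sigma^2/M\le\sigma^2\sqrt{r/M}$.

\paragraph{Step 3: conclusion.} The bound on the middle sum gives $\|\bar\xi_k\|\le\sqrt{\varepsilon/p}$. By Lemma~\ref{lem:gapfree} and \eqref{eq:decomp},
\[
\|(I-UU^\top)P\theta_k\|\le\sqrt{4\varepsilon/p}+\|\bar\xi_k\|\le3\sqrt{\varepsilon/p}.
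\]
Since $U^\top P=U^\top$, it follows that $\|U^\top(\theta_k-\theta_\ell)\|\ge\sqrt c\,\Delta_1-6\sqrt{\varepsilon/p}$. By \eqref{eq:D1}, this is at least $\sqrt c\,\Delta_1/2$ when $\lambda/\iota^3$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:cluster}}

For a pair of distinct trajectories with labels $(k,\ell)$, the vectors $u_g$ are i.i.d., with a law that depends only on $(k,\ell)$. They have dimension at most $K$, mean $\mu=U^\top(\theta_k-\theta_\ell)$ and covariance $\Lambda\preceq2\sigma^2I$.

\paragraph{Step 1: the inner-product test.} The statistic $\langle u_1,u_2\rangle$ has mean $\|\mu\|^2$ and variance
\[
\Tr(\Lambda^2)+2\mu^\top\Lambda\mu\le4K\sigma^4+4\sigma^2\|\mu\|^2.
\]
By Chebyshev's inequality, the test fires with probability at most $1/10$ if $\mu=0$, and at least $9/10$ if $\|\mu\|^2\ge\sqrt K\gamma^2$.

\paragraph{Step 2: tensor tests with equal labels.} Fix a scale $R\ge\gamma$ and put $\nu=2\sigma^2/R^2$. Since $s\le\iota$, we have $\nu\le2\cdot10^{-4}/s$ and $(1+\nu)^s\le1+10^{-3}$.

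Regard the matrices $\Pi_j$ as fixed. By induction in \eqref{eq:F}, both $v_j$ and $F_j$ are images of $(u_1/R)\otimes\dots\otimes(u_j/R)$ under matrices with orthonormal rows. Their dimensions are at most $K^3$ and $K^2$, respectively. If $\mu=0$, the tensor product with $s$ factors has second-moment matrix at most $\nu^sI$. Hence
\[
\E\|F_s\|^2\le K^2\nu^s\le10^{-3},
\]
using $s\ge\log K+1$. The test fires with probability at most $64\cdot10^{-3}<1/10$, whatever the outcome of the training.

\paragraph{Step 3: accuracy of the training.} Suppose that $M\ge C_1\iota^9K^6/p^4$, and that the labels $k\ne\ell$ satisfy $e^{-1/s}\le\|\mu\|/R\le1$. Fix $j$ and condition on $\Pi_1,\dots,\Pi_{j-1}$.

For any ordered pair of labels $(k',\ell')$, let $h_{k'\ell'}$ be the mean of $[v_j]$. Since $v_{mm'}$ and $v'_{mm'}$ are i.i.d.,
\[
\E\widehat H_j=\sum_{k',\ell'\in[K]}\alpha_{k'\ell'}h_{k'\ell'}h_{k'\ell'}^\top,
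\]
where $\alpha_{k'\ell'}$ is the fraction of ordered pairs carrying these labels. In particular $\alpha_{k\ell}\ge p^2$.

Replacing the views of one trajectory changes $\widehat H_j$ by at most $4B^2/M$ in Frobenius norm. The Efron--Stein inequality gives $\E\|\widehat H_j-\E\widehat H_j\|_\F^2\le8B^4/M$. McDiarmid's inequality then shows that w.h.p.
\[
\|\widehat H_j-\E\widehat H_j\|_\F\le CB^2\sqrt{\iota/M}\le\frac{p^2}{800s^2},
\]
where the last step uses $B^2=1600s^2K^3$ and the bound on $M$. By Lemma~\ref{lem:gapfree}, $h_{k\ell}$ is within $1/(20s)$ of the row space of $\Pi_j$.

For the labels $(k,\ell)$ we have $\E v_jv_j^\top\preceq(1+\nu)^jI\preceq2I$, and so $\Pr(\|v_j\|>B)\le2K^3/B^2$. Applying Cauchy--Schwarz in each direction,
\[
\|\E v_j-h_{k\ell}\|\le\sqrt{2\cdot2K^3/B^2}=\frac1{20s}.
\]
Thus $\E v_j=\E F_{j-1}\otimes(\mu/R)$ is within $1/(10s)$ of the row space of $\Pi_j$. With expectations taken over fresh views, we obtain
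\[
\|\E F_j\|\ge\|\E F_{j-1}\|\,\frac{\|\mu\|}R-\frac1{10s}.
\]
W.h.p.\ this holds for all $j\in[s]$, and then $\|\E F_s\|\ge e^{-1}-1/10>1/4$.

\paragraph{Step 4: power of the test.} Keep the hypotheses of Step 3. The tensor product with $s$ factors has covariance
\[
R^{-2s}\big[(\mu\mu^\top+\Lambda)^{\otimes s}-(\mu\mu^\top)^{\otimes s}\big].
\]
Expanding the power bounds its norm by $(1+\nu)^s-1\le10^{-3}$. Hence $\cov(F_s)\preceq10^{-3}I$. Chebyshev's inequality in the direction of $\E F_s$ gives $\Pr(\|F_s\|\le1/8)\le64\cdot10^{-3}<1/10$.

\paragraph{Step 5: majority votes.} For equal labels, each test fires with probability at most $1/10$. For unequal labels with $\|\mu\|^2\ge\sqrt K\gamma^2$, the inner-product test fires with probability at least $9/10$. In the remaining case, $\omega=1$ and $\gamma\le\|\mu\|\le e^s\gamma$. Some scale then meets the hypotheses of Step 3, and its test fires with probability at least $9/10$.

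Given the training, the $J$ groups are independent. By Hoeffding's inequality, each of the relevant majority votes errs with probability at most $e^{-cJ}$. A union bound over pairs and tests finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}

For positive definite $X,X'$, define
\[
\Psi(X,X')=\log\det\frac{X+X'}2-\frac12\log\det X-\frac12\log\det X'.
\]
Gaussian densities $f,f'$ with covariances $X,X'$ and mean difference $\mu$ have affinity
\begin{equation}\label{eq:aff}
\int\sqrt{ff'}=\exp\Big(-\frac14\mu^\top(X+X')^{-1}\mu-\frac12\Psi(X,X')\Big).
\end{equation}
Fix distinct $k,\ell\in\Kcal$.

\paragraph{Step 1: two time steps.} Under system $k$, the conditional covariance of $(x_{t+1},x_{t+2})$ given $x_t$ is
\[
\Xi_k=\begin{bmatrix}W^{(k)}&W^{(k)}A^{(k)\top}\\A^{(k)}W^{(k)}&A^{(k)}W^{(k)}A^{(k)\top}+W^{(k)}\end{bmatrix},\qquad\|\Xi_k\|\le4\ka^2\Wmax .
\]
Let $h=\|\Xi_k-\Xi_\ell\|_\F$. Then $\|W^{(k)}-W^{(\ell)}\|_\F\le h$, and the identity
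\[
(A^{(k)}-A^{(\ell)})W^{(k)}=(A^{(k)}W^{(k)}-A^{(\ell)}W^{(\ell)})-A^{(\ell)}(W^{(k)}-W^{(\ell)})
\]
gives $\|A^{(k)}-A^{(\ell)}\|_\F\le2\ka h/\Wmin$. Hence $\DAW^2\le5\ka^2h^2/\Wmin^2$. With $Q=(\Xi_k+\Xi_\ell)^{-1/2}(\Xi_k-\Xi_\ell)(\Xi_k+\Xi_\ell)^{-1/2}$,
\[
\Psi(\Xi_k,\Xi_\ell)=-\frac12\log\det(I-Q^2)\ge\frac12\|Q\|_\F^2\ge\frac{h^2}{128\ka^4\Wmax^2}\ge\frac{\beta}{640}.
\]

\paragraph{Step 2: the whole horizon.} Compute the affinity of the two laws of $(x_1,\dots,x_L)$ by integrating out two states at a time, starting from the end. By the Markov property and \eqref{eq:aff}, each integration contributes a factor at most $e^{-\Psi(\Xi_k,\Xi_\ell)/2}$, whatever the preceding state is. A leftover state contributes at most $1$. Both laws are centered, so \eqref{eq:aff} yields
\[
\Psi(\Sigma_k,\Sigma_\ell)\ge\lfloor L/2\rfloor\,\Psi(\Xi_k,\Xi_\ell)\ge cL\beta .
\]

\paragraph{Step 3: passing to the Frobenius norm.} Put $\tilde\Sigma_j=\bar\Sigma^{-1/2}\Sigma_j\bar\Sigma^{-1/2}$ and $\Phi(X)=\Tr(X-I)-\log\det X\ge0$. Since the trace is linear,
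\[
\tfrac12\Phi(\tilde\Sigma_k)+\tfrac12\Phi(\tilde\Sigma_\ell)=\Phi\big(\tfrac12(\tilde\Sigma_k+\tilde\Sigma_\ell)\big)+\Psi(\Sigma_k,\Sigma_\ell)\ge cL\beta .
\]
By symmetry, assume that $\Phi(\tilde\Sigma_k)\ge cL\beta$.

The linear map from $(x_1,\dots,x_L)$ to $(w_0,\dots,w_{L-1})$ has norm at most $1+\ka$. Hence $\|\Sigma_k^{-1}\|\le4\ka^2/\Wmin$. Every $\Sigma_j$ is positive definite with $L$ diagonal blocks of norm at most $\Gmax$, so $\|\bar\Sigma\|\le L\Gmax$. Each eigenvalue $\lambda$ of $\tilde\Sigma_k$ therefore satisfies
\[
\lambda\ge\frac{\Wmin}{4\ka^2L\Gmax}\ge e^{-2\iota}.
\]
If $\lambda\ge1/2$, then $\lambda-1-\log\lambda\le(\lambda-1)^2$. Otherwise $\lambda-1-\log\lambda\le2\iota\le8\iota(\lambda-1)^2$. It follows that $\|\tilde\Sigma_k-I\|_\F^2\ge cL\beta/\iota$.

Finally, $I$ is a convex combination of $\{\tilde\Sigma_j:j\in\Kcal\}$. So some $j\in\Kcal$ has $\|\tilde\Sigma_k-\tilde\Sigma_j\|_\F\ge\|\tilde\Sigma_k-I\|_\F$. \qed

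\subsection{Proof of Theorem~\ref{thm:split}}

By \eqref{eq:nomix}, $pn\ge cC_4(Ld+\iota)$. The Chernoff bound for sampling without replacement shows that w.h.p.\ every fold contains at least $pn/2$ trajectories of every label. Condition on such a choice of folds, and fix one tree. In this proof $\sigma=6/p$, and $\theta_k=\vc(\widehat\Sigma^{-1/2}\Sigma_k\widehat\Sigma^{-1/2})$ at the node under study.

To avoid conditioning on past routing decisions, we analyze an \emph{oracle run}, in which trajectory $m$ is routed according to $\langle a,\theta_{k_m}\rangle$ rather than $\langle a,y_m\rangle$. In that run, each node has a label set $\Kcal$ determined by the folds of smaller depth. Fix a node and condition on those folds. All other trajectories remain independent with their original laws.

\paragraph{Step 1: whitening.} Let $\bar\Sigma$ be the average of $\Sigma_{k_m}$ over the members of the first fold at the node. Each $k\in\Kcal$ has weight at least $p/2$ in this average. Applying \eqref{eq:wishart} to each label gives $\bar\Sigma/2\preceq\widehat\Sigma\preceq2\bar\Sigma$ w.h.p. Condition on such a first fold.

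For $k\in\Kcal$ we now have $\Sigma_k\preceq(4/p)\widehat\Sigma$. By \eqref{eq:var}, the remaining vectors $y_m$ at the node are $\sigma$-quadratic in $\R^{L^2d^2}$, with means $\theta_{k_m}$. If $|\Kcal|\ge2$, Theorem~\ref{thm:sep} and $\widehat\Sigma\preceq2\bar\Sigma$ provide $k,\ell\in\Kcal$ with $\|\theta_k-\theta_\ell\|^2\ge cL\beta/\iota$.

\paragraph{Step 2: finding a direction.} Suppose that $|\Kcal|\ge2$. By \eqref{eq:nomix}, Lemma~\ref{lem:span} applies to the second fold with $n_0=pn/2$. W.h.p.
\begin{equation}\label{eq:h}
h^2:=\|P(\theta_k-\theta_\ell)\|^2\ge c\min\Big\{\frac{L\beta}\iota,\frac{np^3\beta^2}{\iota^4d^2}\Big\}\ge cC_4\frac{\iota^3K^2}{p^3}.
\end{equation}
Condition on $P$. Write the centered data matrix of the third fold as $\Theta+E$, where the columns of $\Theta$ are the vectors $P\theta_{k_m}$ minus their average. Centering does not increase the spectral norm, so Lemma~\ref{lem:noise} with $r=n$ gives $\|E\|\le C\iota^{3/2}\sigma\sqrt n$ w.h.p.

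One of $P\theta_k,P\theta_\ell$ is at distance at least $h/2$ from the average, and it occurs at least $pn/2$ times. Hence $\|\Theta\|\ge h\sqrt{pn/8}$. Since $a$ is a top left singular vector of $\Theta+E$, we have $\|a^\top\Theta\|\ge\|\Theta\|-2\|E\|$. Using $Pa=a$ and \eqref{eq:h}, for large $C_4$,
\begin{equation}\label{eq:range}
\max_{i,j\in\Kcal}\langle a,\theta_i-\theta_j\rangle\ge\frac{\|a^\top\Theta\|}{\sqrt n}\ge h\sqrt{p/8}-C\iota^{3/2}\sigma>6K\tau .
\end{equation}

\paragraph{Step 3: cutting.} Now let $|\Kcal|\ge1$, and condition on the first three folds. By Lemma~\ref{lem:tail}, w.h.p.\ every remaining trajectory at the node has its score within $\tau$ of its \emph{center} $\langle a,\theta_{k_m}\rangle$.

If $|\Kcal|=1$, all scores of the fourth fold lie in an interval of length $2\tau$, and the node is a leaf. If $|\Kcal|\ge2$, then by \eqref{eq:range} two consecutive centers differ by more than $6\tau$. The scores have a gap larger than $4\tau$, so a cut is made.

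The cut is more than $2\tau$ from every score of the fourth fold. Every label in $\Kcal$ occurs in that fold, so the cut is more than $\tau$ from every center. Each remaining trajectory thus lies on the same side as its center, and both children receive nonempty label sets.

\paragraph{Step 4: conclusion.} Take a union bound over the nodes, of which there are at most $K$ at each depth. W.h.p.\ the oracle tree has depth at most $K-1$ and one leaf per label. Moreover, at each node the two routing rules agree on all trajectories outside the folds of that depth or smaller. By induction on the depth, the actual run builds the same tree. It also sends every trajectory outside the folds of the tree to the leaf of its label. This holds for all three trees w.h.p., so every pair is decided correctly. \qed

\subsection{Proof of Theorem~\ref{thm:ls}(b)}

Fix a true cluster with $M'\ge pM$ trajectories, drop its label from the notation, and put $q=d+\log(1/\delta)$. Let the rows of $X$ and $N$ be its states $x_{m,t}^\top$ and noise vectors $w_{m,t}^\top$, for $0\le t<T$. For each fixed $t\ge1$, the states are i.i.d.\ $\Ncal(0,\Gamma_t)$. Applying \eqref{eq:wishart} at each time and summing, w.h.p.
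\[
V/2\preceq X^\top X\preceq2V,\qquad V:=M'\sum_{t=1}^{T-1}\Gamma_t\succeq\frac{M'T}2W .
\]
For a fixed unit vector $a$, the self-normalized inequality \cite[Theorem 1]{APS} states that with probability at least $1-\delta'$,
\[
\big\|(V+X^\top X)^{-1/2}X^\top NW^{-1/2}a\big\|^2\le\log\frac{\det(V+X^\top X)}{\det V}+2\log\frac1{\delta'}.
\]
Here the determinant ratio is at most $3^d$, and $V+X^\top X\preceq3X^\top X$. Take a union bound over a $\frac12$-net of size $5^d$, with $\delta'=5^{-d}\delta/(8K)$. The matrix $Z=(X^\top X)^{-1/2}X^\top N$ then satisfies $\|Z\|^2\le Cq\|W\|$. The least-squares identities
\[
\widehat A-A=Z^\top(X^\top X)^{-1/2},\qquad
\widehat W-W=\Big(\frac{N^\top N}{M'T}-W\Big)-\frac{Z^\top Z}{M'T},
\]
together with \eqref{eq:wishart} for $N^\top N$ and $M'T\ge Cq$, give
\[
\|\widehat A-A\|\le C\sqrt{\frac{\kappa_wq}{M'T}},\qquad\|\widehat W-W\|\le C\|W\|\sqrt{\frac q{M'T}}.
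\]
A union bound over the $K\le d$ clusters completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: a random instance.} Let $h=\lfloor d/2\rfloor$ and write the state as $(\xi,\zeta)\in\R^h\times\R^h$. If $d$ is odd, the last coordinate is pure noise. System $k$ has $W^{(k)}=I$ and $A^{(k)}(\xi,\zeta)=(0,B_k\xi)$. The matrices $B_1,B_3,\dots,B_K$ have independent $\Ncal(0,\alpha^2)$ entries with $\alpha=\Delta/h$, and $B_2=-B_1$.

Since $(A^{(k)})^2=0$, we have $\Gamma^{(k)}=I+A^{(k)}A^{(k)\top}$ and $Y^{(k)}=A^{(k)}$. By the standard Gaussian norm and $\chi^2$ tail bounds, outside an event of probability at most $Ke^{-h/2}+K^2e^{-h^2/16}$,
\[
\|B_k\|\le3\alpha\sqrt h\le\tfrac12,\qquad\|B_k-B_\ell\|_\F\ge\Delta\qquad\text{for all }k\ne\ell.
\]
The exceptional probability is at most $1/10$ for $d\ge d_0$. Outside this event, the systems have the stated parameters.

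Assign labels cyclically to the first $M-1$ trajectories. Each label occurs at least $M/(2K)$ times, and labels $1$ and $2$ together occur at most $3M/K$ times. Let $\Pr_+$ and $\Pr_-$ be the laws of the data, averaged over the $B_k$, when the last trajectory has label $1$ and $2$, respectively. These two labelings define different partitions.

\paragraph{Step 2: the divergence.} In both Case 0 and Case 1, the covariates $\xi_{m,t}$ with $0\le t<T$ are independent, and each is zero or standard Gaussian. They are independent of the $B_k$ and of the noise in the responses $\zeta_{m,t+1}=B_{k_m}\xi_{m,t}+\text{noise}$.

Condition on all the $\xi_{m,t}$ and on the responses of the first $M-1$ trajectories. These have the same law under $\Pr_+$ and $\Pr_-$. Let $S=\sum\xi_{m,t}\xi_{m,t}^\top$, summed over $t<T$ and those $m<M$ with label $1$ or $2$. Conditionally, $B_1$ is Gaussian with some mean $\widehat B$, and its rows are independent with covariance $Q=(\alpha^{-2}I+S)^{-1}$. The matrix $\alpha^2I-Q$ is bounded above by both $\alpha^2I$ and $\alpha^4S$, and $\E\Tr S\le3MTh/K$. By the law of total variance,
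\[
\E\|\widehat B\|_\F^2=h\,\E\Tr(\alpha^2I-Q)\le\min\Big\{\Delta^2,\frac{3MT\Delta^4}{Kh^2}\Big\}.
\]
Let $X\in\R^{h\times T}$ collect the covariates of the last trajectory; it is independent of $\widehat B$. Under $\Pr_\pm$, the responses of that trajectory are conditionally Gaussian with means $\pm\widehat BX$ and a common covariance that is at least $I$. Therefore
\[
\mathrm{KL}(\Pr_+\,\|\,\Pr_-)\le2\,\E\|\widehat BX\|_\F^2\le\min\Big\{2T\Delta^2,\frac{6M(T\Delta^2)^2}{Kh^2}\Big\}.
\]

\paragraph{Step 3: conclusion.} By \eqref{eq:lower}, either $T\Delta^2\le2c_0$ or $T\Delta^2\le2c_0d\sqrt{K/M}$. For small $c_0$ the divergence is at most $1/50$, so the total variation distance is at most $1/10$. Averaged over the two labelings and the $B_k$, every algorithm errs with probability at least $9/20$. Discarding the exceptional event of Step 1 leaves at least $7/20>1/3$. Some admissible instance therefore has error probability at least $1/3$. \qed

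\end{document}
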